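\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\M}{\mathsf{M}}
\newcommand{\Cc}{\mathsf{C}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\pmv}{\mathrm{pmv}}
\newcommand{\poly}{\mathrm{poly}}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{The Complexity of Stochastic Optimal HVAC Control\\ for Buildings with Thermal Mass}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A heating, ventilation and air-conditioning (HVAC) policy can be computed off-line and stored as a look-up table. The table must account for the heat held in the walls, which may have arbitrarily many thermal nodes. This paper determines the table size and computing time needed to come within $\epsilon$ of the global optimum over $T$ stages, under Markov weather and a non-convex comfort penalty. \emph{First}, we show that about $2^{\M}$ cells suffice, where $\M$ is a log-determinant of the building's Hankel matrix. \emph{Second}, we prove a converse for every building: some weather process forces about $2^{\M}$ cells, and satisfiability on about $\M$ variables reduces to controlling that building. \emph{Third}, we evaluate the worst case for heat conduction with $m$ zones. At high accuracy, table size and computing time are both
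\[
\exp\Big(\big(1+o(1)\big)\frac{m}{2\pi^2}\,\ln T\,\ln^2\frac1\epsilon\Big),
\]
up to a polynomial in the input length. A uniform wall attains this bound. The result on table size is unconditional. The time bound, including its constant, is optimal under the strong exponential time hypothesis.
\end{abstract}

\section*{Nomenclature}
\begin{IEEEdescription}[\IEEEusemathlabelsep\IEEEsetlabelwidth{$\M(T,\epsilon)$}]
\item[$T,\ \epsilon$] Horizon and accuracy.
\item[$m,\ n$] Numbers of zones and of thermal nodes.
\item[$D$] The product $mT$.
\item[$x_t,\ \theta_t$] Temperatures of all nodes and of the zone air.
\item[$H_t,\ q_t$] Zone humidities and net heat inputs.
\item[$\xi_t,\ a_t$] Weather and occupancy state, and control.
\item[$P,\ E$] Thermal network matrix and zone selection matrix.
\item[$L$] Bound on loads and Lipschitz constants.
\item[$\Gamma,\ \sigma_j$] Hankel matrix and its singular values, in decreasing order.
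\item[$\M(T,\epsilon)$] Thermal memory [bit].
\end{IEEEdescription}

\section{Introduction}
\IEEEPARstart{M}{uch} of the energy used in buildings goes to keeping occupants comfortable under weather and occupancy that are not known in advance. Yang, Hu and Spanos~\cite{yang} treat this task as a Markov decision process (MDP) with the predicted mean vote (PMV) comfort index. They learn a table off-line, so that little computation is left for operation, and they seek the globally optimal policy. Their table is indexed by weather, occupancy, indoor temperature and humidity. It omits the two wall temperatures of their own model, and a real envelope has many more. This raises two questions. How much must a near-optimal controller know about its walls? How hard is that controller to compute?

\subsection{Literature}
For general continuous-state MDPs, the cost of dynamic programming (DP) is exponential in the state dimension~\cite{chow}. This is a query bound over a class of dynamics, and it says nothing about a given building. Randomization removes the exponential when transitions have regular densities~\cite{rust}, but wall temperatures move deterministically. Fully polynomial-time approximation schemes (FPTAS) are known for convex or monotone problems with a scalar state~\cite{halman} and for a one-dimensional switching model of HVAC~\cite{mousa}.

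The usual remedy is to reduce the model~\cite{moore} and discretize what remains; see~\cite{takam} for a heating system. The order needed for good building control has been studied by simulation~\cite{picard}. Finite abstractions give error guarantees for discretization~\cite{pola}. Lower bounds are known for abstractions of autonomous systems~\cite{delim} and for the memory of controllers under partial observation~\cite{kutay}. They do not bound the time of an arbitrary algorithm.

The closest analytic result is due to Beckermann and Townsend~\cite{bt}: a positive semidefinite Hankel matrix of order $T$ has numerical rank $O(\ln T\ln(1/\epsilon))$. Spectral filtering uses this fact for prediction~\cite{hazan}, and for control with convex costs against linear policies~\cite{brahm}. Here the cost is non-convex and the benchmark is the best causal policy. To our knowledge, no matching bounds for this problem were known.

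\subsection{Our Contributions}
We show that one number, the \emph{thermal memory} $\M$, governs both table size and computing time. Theorem~\ref{th:up} gives an algorithm, and Theorem~\ref{th:low} gives a converse for each individual building. Theorem~\ref{th:mem} evaluates the largest $\M$ that heat conduction allows. They combine into the main result, Theorem~\ref{th:main}: for a fixed number of zones and any number of wall nodes, the problem has quasi-polynomial complexity with an explicit leading constant. Its time lower bounds rest on standard hypotheses about satisfiability.

Several tools are borrowed. Merging nearby states goes back to~\cite{ibarra}, and pivoted orthogonalization to~\cite{businger}. Checking a commitment by a random challenge is standard in games against nature~\cite{papa}. Our counting argument is the one for the index problem~\cite{kremer}. The spectral estimates use Zolotarev's rational functions, as in~\cite{bt}, and the classical hyperbolic-secant form of the Hilbert matrix (cf.~\cite{widom}). The main new step is to write almost $\M$ bits into an arbitrary building and to test any one of them through a fixed comfort band.

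Section II states the problem. Section III gives the algorithm and its converse, Section IV applies them to classes of buildings, and Section V concludes. Proofs of the theorems are in the appendices.

\section{The Problem}
\subsection{Building Configuration}
A building has $n$ thermal nodes. The first $m$ hold the air of the zones, and the others represent walls, floors and furniture. The matrix $E=[I_m\ 0]$ selects the zones. With the HVAC air flow at its baseline level, heat exchange during one stage is described by an $n\times n$ matrix $P$. Its entries are nonnegative and its row sums are at most one. This holds for any passive thermal network when the sampling step is short enough.

\subsection{MDP Formulation}
\subsubsection{System state}
The state is $(\xi_t,x_t,H_t)$. The weather and occupancy $\xi_t$ form a finite Markov chain, possibly time-varying, which the control does not affect. The node temperatures are $x_t\in\mathbb R^n$, the zone temperatures are $\theta_t=Ex_t$, and the humidities are $H_t\in[0,1]^m$. The values $x_0$ and $H_0$ are given.

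\subsubsection{Control variables}
After observing $\xi_t$, the controller chooses $a_t$ from a finite set $\mathcal A_t$. A policy $\mu$ is any randomized rule based on $(\xi_0,a_0,\dots,a_{t-1},\xi_t)$. This history determines $x_t$ and $H_t$, so full state feedback is included.

\subsubsection{System dynamics}
The state evolves by
\begin{equation}\label{eq:dyn}
\begin{aligned}
x_{t+1}&=Px_t+s_t+E^\top q_t,\qquad q_t=w_t(\xi_t)+u_t(a_t)-G_t(a_t)\theta_t,\\
H_{t+1}&=f_t(H_t,\xi_t,a_t).
\end{aligned}
\end{equation}
Here $s_t$ is a known solar gain, $w_t$ is the random load, and $u_t$ is the heat carried by the supply air. The diagonal matrix $G_t$ is the air flow above baseline, with $0\le (G_t)_{ii}\le P_{ii}$. The office model of~\cite{yang} has the form~\eqref{eq:dyn} with $m=1$ and $n=3$.

\subsubsection{PMV model and objective function}
Let $y_t=(Ex_t,EPx_t,H_t)$. The component $EPx_t$ gives access to the weighted wall temperature used for mean radiant temperature. Zone $i$ has a comfort index $\pmv_i(y_t)$, and the energy cost is $r_t(y_t,\xi_t,a_t)$. Neither needs to be convex or given by a formula. Following~\cite{yang}, we charge one unit for each comfort violation. For a tolerance $\tau\ge0$, let
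\begin{equation}\label{eq:J}
J_\tau(\mu)=\mathbb E^\mu\sum_{t=0}^{T-1}\Big[r_t(y_t,\xi_t,a_t)+\sum_{i=1}^m\mathbf 1\big\{|\pmv_i(y_t)|>\tfrac12+\tau\big\}\Big].
\end{equation}

\subsubsection{Assumptions}
Let $\bar x_t$ be the trajectory with $q\equiv0$. For some $L\ge1$, the vectors $E\bar x_t$, $w_t$ and $u_t$ have maximum norm at most $L$. In that norm, $r_t$ and $\pmv_i$ are $L$-Lipschitz in $y$ over the reachable temperatures and all humidities. The map $f_t$ takes values in $[0,1]^m$ and is $1$-Lipschitz in $H$. The data are rational and listed stage by stage, and $r_t,f_t,\pmv_i$ can be evaluated in polynomial time. We write $\poly$ for a polynomial in the input length and $\ln(1/\epsilon)$.

\subsubsection{Optimization problem}
For $0<\epsilon\le1$, a policy is \emph{$\epsilon$-optimal} if
\[
J_\epsilon(\mu)\le J^*+\epsilon,\qquad J^*=\min_{\mu'}J_0(\mu').
\]
The time of an algorithm includes both its off-line work and the on-line work of producing actions.

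A policy is a \emph{table with $K$ cells} if the law of $a_t$ depends only on $t$, $\xi_t$ and an index $\iota_t\in\{1,\dots,K\}$. The index may be any randomized function of the history before $\xi_t$ is revealed. This covers every partition of the space of $(x_t,H_t)$, every quantized reduced model, and the tables of~\cite{yang}.

\section{Forecast-merging Dynamic Programming}
Forecast-merging DP (FM-DP) identifies two thermal states when they predict almost the same zone temperatures.

\subsection{Notations}
Let $D=mT$. The Hankel matrix and the thermal memory of the building are
\begin{equation}\label{eq:M}
\Gamma=\big[EP^{i+j}E^\top\big]_{i,j=0}^{T-1},\qquad
\M(T,\epsilon)=\frac12\log_2\det\Big(I+\frac{\Gamma\Gamma^\top}{\epsilon^2}\Big)
=\frac12\sum_{j=1}^{D}\log_2\Big(1+\frac{\sigma_j^2}{\epsilon^2}\Big).
\end{equation}
All entries of $\Gamma$ lie in $[0,1]$. For $t\le T$, the \emph{heat history} is $\q_t=(q_{t-1},\dots,q_0,0,\dots,0)\in\mathbb R^D$. By~\eqref{eq:dyn},
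\begin{equation}\label{eq:fore}
\Gamma\q_t=\big(EP^i(x_t-\bar x_t)\big)_{i=0}^{T-1}.
\end{equation}
Thus $\Gamma$ maps past heat to future temperature. One factorization of it serves both the algorithm and the converse.

\begin{lemma}\label{lem:qr}
Let $A$ be a matrix with $D$ rows and rank $r$. There are row indices $i_1,\dots,i_r$ and orthogonal vectors $v_1,\dots,v_r$, of lengths $d_j>0$, such that:
\begin{enumerate}
\item[(a)] every row of $A$ is a combination of the $v_j$ with coefficients in $[-1,1]$;
\item[(b)] row $i_j$ is $v_j$ plus a combination of $v_1,\dots,v_{j-1}$;
\item[(c)] $d_j\ge\sigma_j(A)/\sqrt D$;
\item[(d)] $\prod_j(1+cd_j^2)\le\det(I+cAA^\top)$ for every $c>0$.
\end{enumerate}
For rational $A$, they can be computed in polynomial time.
\end{lemma}
\begin{proof}
Run Gram--Schmidt in exact arithmetic. At step $j$, take the row $i_j$ farthest from the span of $v_1,\dots,v_{j-1}$, and let $v_j$ be its residual. This gives (b). Every residual at that step has length at most $d_j$, which gives (a). The matrix of residuals differs from $A$ by rank at most $j-1$ and has Frobenius norm at most $\sqrt D\,d_j$. This gives (c).

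The determinant in (d) is the Gram determinant of the rows of $[I\ \sqrt cA]$. Put rows $i_1,\dots,i_r$ first. The squared distance of the $j$th row from the span of its predecessors is at least $1+cd_j^2$ for $j\le r$, and at least $1$ afterwards.
\end{proof}

\subsection{FM-DP}
Apply Lemma~\ref{lem:qr} to $\Gamma$, and put $\delta=\epsilon/(4LDT^3)$. The \emph{label} of a heat history $\q$ is the vector $(\langle v_j,\q\rangle/\delta)_j$, with each entry rounded toward zero to an integer.

\begin{algorithm}[h]
\caption{Forecast-merging Dynamic Programming (FM-DP)}
\begin{algorithmic}[1]
\State Set $\mathcal R_0=\{x_0\}$. Store each thermal state together with its heat history.
\State For $t=0,\dots,T-2$, apply~\eqref{eq:dyn} to every state in $\mathcal R_t$ and every pair $(\xi,a)$. Keep one successor for each label that occurs. These representatives form $\mathcal R_{t+1}$.
\State Define a cell as a pair $(\hat x,\hat H)\in\mathcal R_t\times(\delta\mathbb Z\cap[0,1])^m$. The initial cell is $(x_0,H_0)$ with the humidity rounded down. Under $(\xi,a)$, move $\hat x$ to the representative of its successor, and move $\hat H$ to $f_t(\hat H,\xi,a)$ rounded down.
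\State Solve the finite MDP with state $(\xi,\hat x,\hat H)$ by backward DP. Use the stage cost in~\eqref{eq:J} with $\tau=\epsilon/2$.
\State On-line, look up the action and the next cell from the current cell and the observed $\xi_t$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:up}
For every instance, FM-DP returns an $\epsilon$-optimal table with at most
\[
K=(5LD^4/\epsilon)^m\;2^{\M(T,\;\epsilon/(36L^2D^6))}
\]
cells, in time $K\cdot\poly$.
\end{theorem}
Appendix A contains the proof.

\begin{remark}
The controller needs no wall sensors, and it performs two look-ups per stage. The number of wall nodes affects the bound $K$ only through $\M$.
\end{remark}

\subsection{Limits of Computation Reduction}
In the next theorem the network $P$ is arbitrary and given. Only the remaining data are ours to choose.

\begin{theorem}\label{th:low}
Let $P$ be any building, let $0<\eta\le1$ be rational, and let $N$ be an integer with
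\begin{equation}\label{eq:N}
1\le N\le\M(T,\eta)-2m\log_2(2D/\eta).
\end{equation}
For any horizon of at least $2T$ stages, there are instances on $P$ with the following properties.
\begin{enumerate}
\item[(a)] Let $\Phi$ be a Boolean formula in conjunctive normal form with $N$ variables and $C$ clauses of $k\ge2$ literals. Put $\epsilon=\eta/(k(70CD)^3)$. An instance can be built in time polynomial in the horizon, $\epsilon^{-m}$ and the lengths of $P,\Phi,\eta$. If $\Phi$ is satisfiable, the first $T$ actions of any $\epsilon$-optimal policy encode a satisfying assignment with probability at least $3/4$. Decoding takes polynomial time.
\item[(b)] For $\epsilon=\eta/(2(70ND)^3)$, there is an instance in which every $\epsilon$-optimal table has at least $2^{N-1}$ cells.
\end{enumerate}
In both cases $L=2$, and each stage has at most $\epsilon^{-m}$ weather states and at most $\epsilon^{-m}$ actions.
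\end{theorem}
Appendix B contains the proof.

\begin{remark}
Theorems~\ref{th:up} and~\ref{th:low} have the same exponent $\M$. They differ by a factor of two in the horizon, a factor polynomial in $D,L,N$ and the formula length in the accuracy, and a factor $(LD/\epsilon)^{O(m)}$ in the size. Part (a) applies to every method, including gradient-based learning and model predictive control.
\end{remark}

\begin{remark}
The hard instances use constant air flow, zero energy price and the linear index $\pmv_i=\theta_i+H_i$. Hence the difficulty is present even without the non-linearities of the equipment and of the PMV model. These instances also use finely graded loads and periods in which the controller has no choice. They are worst cases and do not describe typical weather.
\end{remark}

\section{Applications}
We first evaluate the memory of heat conduction, and then study three classes of buildings.

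\subsection{Memory Analysis}
Call a building \emph{conductive} if there are heat capacities $c_i>0$ with $c_iP_{ij}=c_jP_{ji}$, and $P$ has no negative eigenvalue. The first condition says that conductances are symmetric. The second then holds, for example, when all $P_{ii}\ge1/2$. Every resistor--capacitor network with a short sampling step is conductive. Let $\chi$ be the ratio of the largest to the smallest capacity among the $m$ zones.

The \emph{uniform wall} is one zone followed by a chain of identical layers. Its matrix is tridiagonal, with $1/2$ on the diagonal and $1/4$ next to it.

\begin{theorem}\label{th:mem}
Let $T\ge2$ and $b=\ln(1/\epsilon)$.
\begin{enumerate}
\item[(a)] For every conductive building, with $b_+=b+\ln(60\sqrt\chi D)$,
\[
\M(T,\epsilon)\ln2\le m\Big[\frac{\ln(8T+4)}{2\pi^2}(b_+^2+1)+b_++1\Big].
\]
\item[(b)] For $m$ disjoint uniform walls of at least $T$ nodes each, with $b_-=b-2\ln T\ge0$,
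\[
\M(T,\epsilon)\ln2\ge m\Big[\frac{\ln(T/b)-2}{2\pi^2}\,b_-^2-b_-\Big].
\]
\end{enumerate}
\end{theorem}
Appendix C contains the proof.

\subsection{Case Studies}
We use the randomized forms of two hypotheses~\cite{ip}. The exponential time hypothesis (ETH) says that, for some $c>0$, 3-SAT on $N$ variables cannot be decided in time $O(2^{cN})$. Its strong form (SETH) says that, for every $c>0$, there is a $k$ such that $k$-SAT cannot be decided in time $O(2^{(1-c)N})$.

\textbf{Case 1: Conductive envelopes.} Put
\[
\Lambda(T,\epsilon)=\frac{m}{2\pi^2}\,\ln T\,\ln^2\frac1\epsilon .
\]
By \emph{high accuracy} we mean $T\to\infty$ with $\ln T=o(\ln(1/\epsilon))$ and $\ln\ln(1/\epsilon)=o(\ln T)$.

\begin{theorem}\label{th:main}
Fix $m$, $L\ge2$ and a bound on $\chi$. Consider conductive buildings with any number of nodes, and $T\ge2$.
\begin{enumerate}
\item[(a)] FM-DP finds an $\epsilon$-optimal policy in time $\exp(O(\ln T\ln^2(T/\epsilon)))\cdot\poly$.
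\item[(b)] At high accuracy, the worst-case size of a smallest $\epsilon$-optimal table is $e^{(1+o(1))\Lambda}$ cells.
\item[(c)] At high accuracy, FM-DP takes time $e^{(1+o(1))\Lambda}\cdot\poly$. Under SETH, no algorithm takes time $e^{(1-c)\Lambda}\cdot\poly$ throughout this regime, for any constant $c>0$.
\item[(d)] For $\epsilon=1/T$, FM-DP takes time $\exp(O(\ln^3T))\cdot\poly$. Under ETH, no algorithm takes time $\exp(o(\ln^3T))\cdot\poly$. In particular, ETH excludes an FPTAS.
\end{enumerate}
All the lower bounds hold already for uniform walls.
\end{theorem}
Appendix D contains the proof.

\begin{remark}
Suppose a table uses $d$ variables with $\epsilon^{-O(1)}$ levels each. By (b), it needs $d=\Omega(\ln T\ln(1/\epsilon))$ in the worst case. So no fixed list of sensors or reduced-model states suffices at polynomial resolution.
\end{remark}

\textbf{Case 2: Lumped envelopes.} The matrix $\Gamma$ has rank at most $n$ and norm at most $D$, so $\M(T,\epsilon)\le n\log_2(1+D/\epsilon)$. For fixed $n$ and $L$, FM-DP is therefore an FPTAS. Under the assumptions of Section II, this covers the three-node office of~\cite{yang}.

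\textbf{Case 3: Heat transport.} Let $m=1$ and let $P$ be a cyclic shift on $T$ nodes, an idealized circulation loop. Then $\Gamma$ is a permutation matrix and $\M(T,1)=T/2$. Theorem~\ref{th:low}(a) embeds 3-SAT on $N$ variables with $T=O(N)$ and $1/\epsilon=N^{O(1)}$. Under ETH, this case needs time $2^{\Omega(T)}$. Hence Theorem~\ref{th:main}(a) does not extend to all passive networks.

\section{Conclusion}
This paper related the complexity of stochastic HVAC control to the number of bits that a building can store as heat. That number bounds the size of a near-optimal table from both sides. It also measures the size of the satisfiability problems that controlling the building can encode. For heat conduction it gives a sharp quasi-polynomial law, in which the number of wall nodes plays no part in the exponent.

The results are asymptotic and assume a known model. Two questions remain: whether a convex discomfort cost permits polynomial time, and whether the same exponent holds when the weather is known in advance.

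\appendices
\section{Proof of Theorem~\ref{th:up}}
Write $P_t=P-E^\top G_tE$. This matrix is nonnegative with row sums at most one, so it does not increase the maximum norm.

\emph{Number of cells.} Every representative is produced exactly by~\eqref{eq:dyn} from some sequence of pairs $(\xi,a)$. Along any such sequence,
\[
x_{t+1}-\bar x_{t+1}=P_t(x_t-\bar x_t)+E^\top(w_t+u_t-G_tE\bar x_t).
\]
Hence $\|x_t-\bar x_t\|_\infty\le3Lt$, and $\|q_t\|_\infty\le3LT$ for $t<T$. It follows that $\|\q_t\|_2\le R:=3LT\sqrt D$.

Entry $j$ of a label takes at most $1+2\lfloor d_jR/\delta\rfloor$ values. We have $1+2\lfloor z\rfloor\le\sqrt{1+9z^2}$ for $z\ge0$. By Lemma~\ref{lem:qr}(d), there are at most $2^{\M(T,\delta/(3R))}$ labels. Now $\delta/(3R)\ge\epsilon/(36L^2D^6)$, and $\M$ is non-increasing in its second argument. The humidity grid has at most $(1+1/\delta)^m\le(5LD^4/\epsilon)^m$ points. This gives the bound $K$. Given $(\xi,a)$, a cell has one successor, so both passes take time $K\cdot\poly$.

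\emph{Error along a path.} Suppose $\q$ and $\q'$ have the same label. Then $|\langle v_j,\q-\q'\rangle|\le2\delta$ for all $j$, and Lemma~\ref{lem:qr}(a) gives $\|\Gamma(\q-\q')\|_\infty\le2D\delta$.

Fix a sequence $(\xi_t,a_t)_t$. Let $(\hat x_t,\hat H_t)$ be its cells, and put $e_t=\hat x_t-x_t$. Then $e_0=0$ and $e_{t+1}=P_te_t+p_{t+1}$, where $p_{t+1}$ is the jump from a successor to its representative. By~\eqref{eq:fore},
\[
\|EP^ip_s\|_\infty\le2D\delta\qquad(0\le i<T).
\]
Let $g_t=\sum_{s=1}^tP^{t-s}p_s$. For $t<T$, both $Eg_t$ and $EPg_t$ have maximum norm at most $2DT\delta$. Moreover,
\[
e_{t+1}-g_{t+1}=P_t(e_t-g_t)-E^\top G_tEg_t,
\]
so $\|e_t-g_t\|_\infty\le2DT\delta t$. The humidity error is at most $(t+1)\delta$. If $\hat y_t$ is computed from the cell, then
\[
\|\hat y_t-y_t\|_\infty\le2DT^2\delta=\epsilon/(2LT).
\]

\emph{Optimality.} Along every path, the total energy costs differ by at most $\epsilon/2$. Each comfort index also differs by at most $\epsilon/2$. A policy induces the same law of $(\xi_t,a_t)_t$ in both models. Its cost $\hat J$ in the finite MDP therefore satisfies
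\[
J_\epsilon(\mu)-\epsilon/2\le\hat J(\mu)\le J_0(\mu)+\epsilon/2 .
\]
Backward DP returns a policy $\hat\mu$ that minimizes $\hat J$ over all history-dependent randomized policies. Hence $J_\epsilon(\hat\mu)\le\hat J(\hat\mu)+\epsilon/2\le J^*+\epsilon$. \qed

\section{Proof of Theorem~\ref{th:low}}
For part (b), let $\Phi$ consist of the clauses $X_i\vee\neg X_i$, $i=1,\dots,N$. Then $k=2$ and $C=N$, and $\epsilon$ is given by the same formula in both parts. Put
\[
\alpha=\frac1{16k},\quad \beta=\frac{\alpha}{2D},\quad \rho=\frac{\alpha}{32CD^2},\quad
B=\Big\lceil\frac{96CD^3}{\eta}\Big\rceil,\quad \kappa=\frac\alpha B .
\]
Since $B\le97CD^3/\eta$ and $16\cdot97\cdot192<70^3$,
\begin{equation}\label{eq:par}
\rho/\kappa\ge3D/\eta,\qquad \epsilon\le\kappa/(192C^2).
\end{equation}

\emph{Step 1: storing $N$ bits.} Let $\Gamma'$ be $\Gamma$ with its first two block rows set to zero. Apply Lemma~\ref{lem:qr} to $\Gamma'$, and put
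\[
N_j=\max\{0,\lfloor\log_2(\rho d_j/\kappa)\rfloor\},\qquad \nu_j=\sigma_j(\Gamma')/\eta .
\]
If $\nu_j>D^{-1/2}$, then Lemma~\ref{lem:qr}(c) and~\eqref{eq:par} give
\[
N_j\ge\log_2\big(\tfrac32\sqrt D\,\nu_j\big)\ge\tfrac12\log_2(1+\nu_j^2).
\]
The remaining terms $\frac12\log_2(1+\nu_j^2)$ sum to less than one. Also $\sigma_{j+2m}(\Gamma)\le\sigma_j(\Gamma')$ and $\sigma_1(\Gamma)\le D$. By~\eqref{eq:N},
\[
\sum_jN_j\ge\M(T,\eta)-2m\log_2(\sqrt2D/\eta)-1\ge N .
\]
Decrease the $N_j$ until their sum is $N$. From now on, $j$ ranges over the at most $N$ indices with $N_j\ge1$. Let $\Delta_j=2^{N_j}\kappa$, so that $\Delta_j\le\rho d_j$.

For a heat history $\q$ at stage $T$, define the \emph{reading} $Y_j(\q)=(\Gamma\q)_{i_j}$. Take $x_0=0$ and $s_t=0$. If no further heat is supplied, $Y_j$ is the temperature of a zone $z_j$ at a stage $t_j$. The pivot rows of $\Gamma'$ are nonzero, so $T+2\le t_j\le2T-1$. Identify the variables of $\Phi$ with the pairs $(j,p)$, $0\le p<N_j$. The \emph{stored assignment} gives $(j,p)$ the value
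\[
\lfloor Y_j/(2^p\kappa)\rfloor\bmod2 .
\]
It depends only on the residues $Y_j\bmod\Delta_j$.

For $\zeta\in\prod_j[0,\Delta_j)$, let $v(\zeta)=\sum_j\zeta_jv_j/d_j^2$. Orthogonality gives $\|v(\zeta)\|_2\le\sqrt D\rho$. Together with Lemma~\ref{lem:qr}(b), we obtain
\begin{equation}\label{eq:tri}
\|v(\zeta)\|_1\le D\rho\le\beta,\qquad
Y_j(v(\zeta))=\zeta_j+\text{a linear function of }(\zeta_i)_{i<j}.
\end{equation}
Let $\mathcal Q=(\epsilon/D)\mathbb Z\cap[-\beta,\beta]$. Rounding each entry of $\q\in[-\beta,\beta]^D$ toward zero into $\mathcal Q$ changes every reading by at most $\epsilon$.

\emph{Step 2: the instance.} Set $G_t=0$, $r_t=0$ and $\pmv_i=\theta_i+H_i$. All humidities start at $1/4$. Unless stated otherwise, a stage has one action, zero heat input and no change of humidity.
\begin{itemize}
\item \emph{Writing, $t<T$.} The heat input is $q_t\in\mathcal Q^m$. In part (a) it is the action. In part (b) it is the random load; all its entries are independent, and each is a uniform variable on $[-\beta,\beta]$ rounded as above.
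\item \emph{Selection, $t=T$.} The state $\xi_T$ is a uniformly random clause, independent of the past. The action selects a position $l'\in\{1,\dots,k\}$ in that clause. It sets every humidity to $\min\{H_i,h_{l'}\}=h_{l'}$, where $h_l=l/(4k)$.
\item \emph{Test, $t>T$.} At stage $T+1$ the chain draws a position $l$, an integer $g\in\{-B,\dots,B-1\}$ and a sign, uniformly and independently. It retains these and the clause from then on. Let literal $l$ refer to the variable $(j,p)$. Call $g$ \emph{bad} for this literal if the value $\lfloor g/2^p\rfloor\bmod2$ makes it false. If $g$ is bad, zone $z_j$ receives at stage $t_j-1$ the load
\[
w^+=\tfrac12-h_l-g\kappa+2\epsilon\qquad\text{or}\qquad w^-=-\tfrac12-h_l-(g+1)\kappa-2\epsilon,
\]
according to the sign.
\end{itemize}
Later loads cancel the effect of this pulse on the zones. Let $o_{t_j}\in\mathbb R^n$ equal $w^\pm$ at node $z_j$ and zero elsewhere. For $t\ge t_j$, put $w_t=-EPo_t$ and $o_{t+1}=(I-E^\top E)Po_t$. Then $o_t$ is the contribution of the test to $x_t$, and $Eo_t=0$ for $t>t_j$.

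All loads are functions of $(t,\xi_t)$ with maximum norm at most one. The size bounds follow from $|\mathcal Q|\le1/\epsilon$ and $4kBC=C/(4\kappa)\le1/\epsilon$. The construction and the decoding take the stated time.

\emph{Step 3: the cost.} Without the test, all temperatures have absolute value at most $T\beta\le\alpha/2$. Humidities lie in $(0,1/4]$. So a violation can occur only when $g$ is bad, and only in zone $z_j$ at stage $t_j$.

Put $Z=Y_j+h_{l'}-h_l$. According to the sign, the comfort index there is
\[
\tfrac12+(Z-g\kappa+2\epsilon)\qquad\text{or}\qquad-\tfrac12+(Z-(g+1)\kappa-2\epsilon).
\]
Both bracketed terms have absolute value below one, so neither pulse crosses the opposite edge of the band. For $\tau\in\{0,\epsilon\}$, let
\[
I_g^\tau=\big(g\kappa-2\epsilon+\tau,\ (g+1)\kappa+2\epsilon-\tau\big).
\]
The first pulse causes a violation exactly when $Z$ is above the left end of $I_g^\tau$. The second does so exactly when $Z$ is below the right end. The two indicators therefore sum to $1+\mathbf 1\{Z\in I_g^\tau\}$.

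If $l\ne l'$, then $|Z|\ge4\alpha-\alpha/2$, and $Z$ lies in none of these intervals. If $l=l'$, then $Z=Y_j$. Each triple of position, integer and sign has probability $1/(4kB)=4\kappa$. Consequently,
\[
J_\tau(\mu)=J^\circ+4\kappa\,\mathbb E^\mu\,\#\{g:\ g\text{ is bad for the selected literal and }Y_j\in I_g^\tau\}.
\]
Here $Y_j$ is the reading of the selected literal, and $J^\circ=\frac12\Pr(g\text{ is bad for literal }l)$ does not depend on $\mu$ or $\tau$.

Taking $g=\lfloor Y_j/\kappa\rfloor$ shows that every policy satisfies
\begin{equation}\label{eq:sound}
J_\epsilon(\mu)\ge J^\circ+4\kappa\Pr(\text{the selected literal is false}).
\end{equation}
Suppose instead that $\mu$ always selects a true literal. Then $\lfloor Y_j/\kappa\rfloor$ is not bad. Since $4\epsilon<\kappa$, the reading lies in at most one other interval $I_g^0$, and only if it is within $2\epsilon$ of $\kappa\mathbb Z$. Hence
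\begin{equation}\label{eq:compl}
J_0(\mu)\le J^\circ+4\kappa\Pr(\text{some reading is within }2\epsilon\text{ of }\kappa\mathbb Z).
\end{equation}

\emph{Step 4: part (a).} Take a satisfying assignment. By~\eqref{eq:tri}, we can choose the $\zeta_j$ in increasing order of $j$ so that $v(\zeta)$ stores this assignment and all readings lie in $\kappa(\mathbb Z+\frac12)$. After rounding into $\mathcal Q$, the assignment is unchanged and the readings are at least $\kappa/2-\epsilon>2\epsilon$ from $\kappa\mathbb Z$. The policy that writes this history and selects a true literal shows, by~\eqref{eq:compl}, that $J^*\le J^\circ$.

By~\eqref{eq:sound}, an $\epsilon$-optimal policy selects a false literal with probability at most $\epsilon/(4\kappa)$. Whenever its stored assignment fails $\Phi$, the random clause has no true literal with probability at least $1/C$. So the stored assignment fails with probability at most $C\epsilon/(4\kappa)\le1/4$.

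\emph{Step 5: part (b).} Let $\q^\circ$ be the heat history before rounding. It is uniform on $[-\beta,\beta]^D$. Let $\zeta$ be uniform and independent of it. By~\eqref{eq:tri}, the residues $Y_j(\q^\circ+v(\zeta))\bmod\Delta_j$ are independent and uniform. Translating the cube by $v(\zeta)$ changes its uniform law in total variation by at most $D\rho/(2\beta)=1/(32N)$. We can therefore couple the residues of $\q^\circ$ with exactly uniform residues, with failure probability at most $1/(32N)$.

The uniform residues encode a uniform string $U\in\{0,1\}^N$. By~\eqref{eq:par}, the probability that one of them is within $3\epsilon$ of $\kappa\mathbb Z$ is at most $6N\epsilon/\kappa\le1/(32N)$. Thus, except with probability $1/(16N)$, the rounded history stores $U$ and has no reading within $2\epsilon$ of $\kappa\mathbb Z$.

Every clause has a true literal, so~\eqref{eq:compl} gives $J^*\le J^\circ+4\kappa/(16N)$. By~\eqref{eq:sound}, an $\epsilon$-optimal table selects a false literal with probability at most
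\[
\frac1{16N}+\frac{\epsilon}{4\kappa}\le\frac1{8N}.
\]
Given the index $\iota_T$, sample the table's action for each of the $N$ clauses. The answers form a string $\hat U$. The actual clause is uniform and independent of the past. By the union bound, $\hat U$ differs from the stored assignment with probability at most $1/8$. Hence $\Pr(\hat U=U)\ge1/2$.

On the other hand, $\hat U$ depends on $U$ only through $\iota_T$. For a table with $K$ cells,
\[
\Pr(\hat U=U)=\sum_{i=1}^K\sum_{u}\Pr(U=u,\ \iota_T=i)\Pr(\hat U=u\mid\iota_T=i)\le K2^{-N}.
\]
Therefore $K\ge2^{N-1}$. \qed

\section{Proof of Theorem~\ref{th:mem}}
\emph{Part (a).} We use Zolotarev's theorem in the following form~\cite{akh}; the explicit bound is stated after Corollary~3.2 of~\cite{bt}. For $0<a<1$ and $k\ge1$, there are $s_1,\dots,s_k\in[a,1]$ with
\begin{equation}\label{eq:zol}
\max_{a\le s\le1}\prod_{j=1}^k\Big(\frac{s-s_j}{s+s_j}\Big)^2\le4\exp\Big(-\frac{\pi^2k}{\ln(4/a)}\Big).
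\end{equation}
The bound is trivial for $k=0$. Take $a=1/(2T+1)$ and $\gamma=\pi^2/\ln(8T+4)$. The substitution $s=(1-z)/(1+z)$ turns~\eqref{eq:zol} into a Blaschke product
\[
\mathcal B(z)=\prod_{j=1}^k\frac{z-z_j}{1-z_jz},\qquad |\mathcal B(z)|^2\le4e^{-\gamma k}\quad\text{for }0\le z\le\frac T{T+1},
\]
with real zeros $z_j$ in that interval.

Let $p$ be a real polynomial of degree below $T$, and let $\|p\|$ be the Euclidean norm of its coefficients. The function $F(z)=p((1+1/T)z)$ has norm at most $e\|p\|$ in the Hardy space $H^2$ of the unit disc. Impose the $k$ linear conditions that $F$ vanish at the zeros of $\mathcal B$. Then $F/\mathcal B$ has the same norm as $F$, and the Cauchy--Schwarz inequality gives $|F(z)|^2\le|\mathcal B(z)|^2e^2\|p\|^2/(1-z^2)$. Therefore
\begin{equation}\label{eq:poly}
\max_{0\le\lambda\le1}|p(\lambda)|^2\le4e^2(T+1)e^{-\gamma k}\|p\|^2\le60Te^{-\gamma k}\|p\|^2 .
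\end{equation}

Let $\Cc=\mathrm{diag}(c_i)$ and $S=\Cc^{1/2}P\Cc^{-1/2}$. The matrix $S$ is symmetric with spectrum in $[0,1]$. Put $\tilde\Gamma=[ES^{i+j}E^\top]_{i,j<T}$. It is related to $\Gamma$ by a diagonal similarity with condition number $\sqrt\chi$, so $\sigma_j(\Gamma)\le\sqrt\chi\,\sigma_j(\tilde\Gamma)$.

Regard a vector in $\mathbb R^D$ as $m$ polynomials $p_1,\dots,p_m$, one for each zone. With $\mathbf e_i$ the $i$th unit vector, the quadratic form of $\tilde\Gamma$ is
\[
\Big\|\sum_{i=1}^mp_i(S)\mathbf e_i\Big\|_2^2\le m\sum_{i=1}^m\max_{[0,1]}|p_i|^2 .
\]
In particular, $\tilde\Gamma$ is positive semidefinite. Imposing the $k$ conditions on every $p_i$, we obtain from~\eqref{eq:poly} and the min-max principle
\[
\sigma_{mk+1}(\Gamma)\le60\sqrt\chi De^{-\gamma k}.
\]
The function $\psi(u)=\frac12\ln(1+e^{2u})$ is increasing and is at most $\max\{u,0\}+\frac12e^{-2|u|}$. Hence
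\[
\frac{\M\ln2}m\le\sum_{k\ge0}\psi(b_+-\gamma k)\le\psi(b_+)+\frac1\gamma\int_{-\infty}^{b_+}\psi(u)\,du\le b_++1+\frac{b_+^2+1}{2\gamma}.
\]

\emph{Part (b).} Memory is additive over disjoint networks, so take $m=1$. Put $W=\frac12\ln(T/b)-1$. The claim is trivial if $W\le0$, so assume $W>0$. Note that $b>1$ and $W\le b$.

A closed walk from node $1$ of length at most $2T-2$ stays within the first $T$ nodes. Thus $\Gamma$ is the Hankel matrix of the half-infinite chain, whose spectral measure at node $1$ is the semicircle law on $[0,1]$:
\[
\Gamma_{ij}=\int_0^1\lambda^{i+j}\,\frac8\pi\sqrt{\lambda(1-\lambda)}\,d\lambda .
\]
Substitute $\lambda=\tanh u$, and let $\mathbf a(u)=\sech(u)\,(\lambda^i)_{0\le i<T}$. For $1\le u\le1+W$ we have $\lambda\ge3/4$ and $1-\lambda\ge e^{-2u}\ge b/T$. The density is then at least $1/T$.

Now let $\gamma=\pi^2/(2W)$. Fix an integer $k\ge1$ with $\gamma k\le b$, and put $h=W/k$. Let $A_u$ be the matrix with columns $\mathbf a(u+jh)$, $0\le j<k$. Then
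\begin{equation}\label{eq:dom}
\Gamma\succeq\frac1T\int_1^{1+W}\mathbf a(u)\mathbf a(u)^\top du=\frac1T\int_1^{1+h}A_uA_u^\top\,du .
\end{equation}
Extend the columns to all $i\ge0$. The extended vectors have inner products $\sech((j-j')h)$, and each added tail has squared norm $\lambda^{2T}\le e^{-2b}$. For $c\in\mathbb R^k$, the Fourier transform of $\sech$ gives
\[
\sum_{j,j'}c_jc_{j'}\sech((j-j')h)=\frac12\int_{\mathbb R}\Big|\sum_jc_je^{\mathrm i\omega jh}\Big|^2\sech\Big(\frac{\pi\omega}2\Big)d\omega\ge\frac\pi he^{-\gamma k}\|c\|_2^2 .
\]
For the inequality, keep only $|\omega|\le\pi/h$ and use $\sech x\ge e^{-|x|}$. Subtracting the tails yields
\[
h\,\sigma_k(A_u)^2\ge\pi e^{-\gamma k}-We^{-2b}\ge e^{-\gamma k}.
\]
In particular, $k\le T$.

Let $\Pi$ be the orthogonal projection that annihilates the leading $k-1$ eigenvectors of $\Gamma$. Since $(I-\Pi)A_u$ has rank below $k$, we have $\|\Pi A_u\|_F\ge\sigma_k(A_u)$. By~\eqref{eq:dom},
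\[
T\sigma_k(\Gamma)\ge\tr(\Pi\Gamma)\ge e^{-\gamma k}/T .
\]
Hence $\ln(\sigma_k/\epsilon)\ge b_--\gamma k$ whenever $\gamma k\le b$, and
\[
\M\ln2\ge\sum_{k\ge1}\max\{b_--\gamma k,0\}\ge\frac{b_-^2}{2\gamma}-b_- .
\]
This is the stated bound. \qed

\section{Proof of Theorem~\ref{th:main}}
All the upper bounds follow by inserting Theorem~\ref{th:mem}(a) into Theorem~\ref{th:up}. The shift in accuracy adds $O(\ln T)$ to $\ln(1/\epsilon)$, and the prefactor adds $O(\ln(T/\epsilon))$ to $\ln K$.

For the lower bounds, use $m$ uniform walls of $T_0$ nodes each. Apply Theorem~\ref{th:low} with $T_0$ in place of $T$. When $(T_0,\eta)$ is at high accuracy, Theorem~\ref{th:mem}(b) shows that the right side of~\eqref{eq:N} is at least
\begin{equation}\label{eq:cap}
(1-o(1))\,\Lambda(T_0,\eta)/\ln2 .
\end{equation}

\emph{Part (b).} Fix $0<c<1$. Take $T_0=\lfloor T/2\rfloor$, $N=\lfloor(1-c)\Lambda(T,\epsilon)/\ln2\rfloor$ and $\eta=2(70NmT_0)^3\epsilon$. Then $\ln(1/\eta)=(1-o(1))\ln(1/\epsilon)$. By~\eqref{eq:cap}, condition~\eqref{eq:N} holds for large $T$. Theorem~\ref{th:low}(b) forces $2^{N-1}$ cells, and $c$ is arbitrary.

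\emph{Part (c).} Suppose there is an algorithm with the stated time for some $0<c<1$. Fix $k$, and take a $k$-SAT formula on $N$ variables. After duplicates are removed, it has $C\le(2N)^k$ clauses.

Put $\eta=2^{-\lceil\log_2T_0\rceil^2}$, and choose $T_0$ so that $\Lambda(T_0,\eta)=(1+c+o(1))N\ln2$. This is possible because the ratio of consecutive values tends to one. Then $\ln T_0=\Theta(N^{1/5})$ and $\ln(1/\eta)=\Theta(N^{2/5})$. By~\eqref{eq:cap}, Theorem~\ref{th:low}(a) applies for large $N$, with horizon $2T_0$.

The instance is built in time $2^{o(N)}$, and $\ln(1/\epsilon)=(1+o(1))\ln(1/\eta)$. Run the algorithm, decode its first $T_0$ actions, and check the assignment. This decides $k$-SAT with one-sided error in time $2^{(1-c^2+o(1))N}$. Since $c$ does not depend on $k$, this contradicts SETH.

\emph{Part (d).} Take $k=3$ and $\eta=T_0^{-3}$. By Theorem~\ref{th:mem}(b), the right side of~\eqref{eq:N} is $\Omega(\ln^3T_0)$. A formula on $N$ variables therefore fits with $\ln T_0=O(N^{1/3})$. Choose the horizon
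\[
T=1/\epsilon=3(70CmT_0)^3T_0^3\ge2T_0 .
\]
Then $\ln T=O(N^{1/3})$. An algorithm with time $\exp(o(\ln^3T))\cdot\poly$ would decide 3-SAT in time $2^{o(N)}$, contradicting ETH. \qed

\end{document}
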